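# Identifying Independent Components of Nearly Isometric Decoders in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent non-Gaussian latent variables are identifiable when the decoder is an isometry, but trained decoders are at best approximate isometries. Existing guarantees for that case first recover the latent space up to a rigid motion and then apply linear independent component analysis. Their error bounds depend on the number of latent variables. We remove this dependence. Suppose two decoders distort lengths by at most a factor $e^{\varepsilon}$, and their data distributions are at Hellinger distance $\delta$. Under a Poincaré condition on the latent marginals, every source with non-Gaussianity $\eta$ is then recovered with error $O((\varepsilon+\delta)/\eta)$, whatever the latent and ambient dimensions. This rate is optimal, and sub-Gaussian tails cannot replace the Poincaré condition. The route through linear analysis cannot give the result: in $d$ dimensions, the best affine read-out of a source has worst-case error of order $\min(1,\varepsilon\log d)$.

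## 1 Introduction

Independent component analysis (ICA) aims to recover independent sources from a mixture of them. This is possible for linear mixtures of non-Gaussian sources (Comon, 1994), and impossible for general nonlinear mixtures (Hyvärinen & Pajunen, 1999). Geometry offers a middle ground. If the decoder preserves the lengths of curves, the sources are identifiable without labels, however the data manifold bends in observation space (Horan et al., 2021).

Exact isometry is a fragile assumption, since a regularizer can make distortion small but cannot make it vanish. Buchholz & Schölkopf (2024) and Nelson et al. (2026) therefore proved approximate identifiability for nearly isometric decoders. Both use rigidity theorems whose constants depend on the latent dimension. This leaves a basic question open: *is there a fixed amount of distortion that can be tolerated for any number of sources?* There is reason for doubt, because almost isometries of high-dimensional spaces can be far from all isometries (Matoušková, 2002).

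**In this paper**, we answer the question positively and find the optimal error. We do not approximate the map between two latent spaces by an affine map, and we show that such an approximation can lose a source entirely. Instead we study one source at a time. Every group of learned coordinates turns out to explain either almost all or almost none of its variance, which forces a single learned coordinate to carry it.

## 2 Background and notation

**Latent variable models** are pairs $(f,\mu)$, where $f:\mathbb R^d\to\mathbb R^D$ is the decoder and $\mu$ is a product distribution on $\mathbb R^d$. The data distribution is the pushforward $f_\#\mu$. We compare a true model $(f_a,\mu_a)$ with a learned model $(f_b,\mu_b)$ that has the same image. The sources are $s\sim\mu_a$, and their learned representation is

$$y=h(s),\qquad h=f_b^{-1}\circ f_a .$$

**The pullback metric** $g^f=Df^\top Df$ records how a decoder changes lengths and angles. An isometric decoder has $g^f=I$.

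**Misfit** is the Hellinger distance $\big(\int(\sqrt{dP_a}-\sqrt{dP_b})^2\big)^{1/2}$ between the two data distributions. Its square is at most $\mathrm{KL}(P_a\|P_b)$, the excess negative log-likelihood of the learned model.

**The Poincaré inequality** with constant $K$ states that $\operatorname{Var}\varphi\le K\,\mathbb E|\nabla\varphi|^2$ for all Lipschitz $\varphi$. Every log-concave law on the line satisfies it with $K$ at most twelve times the variance (Bobkov, 1999). The property survives multiplying the density by a function bounded above and away from zero, so multimodal sources are allowed.

**Non-Gaussianity** is measured by cumulants. We fix an integer $m\ge3$ and put

$$\eta_i=\max_{3\le n\le m}|\kappa_n(s_i)| .$$

For $m=4$ these are the unnormalized skewness and excess kurtosis. A Poincaré inequality implies exponential tails, so every non-Gaussian source that satisfies one has $\eta_i>0$ for some $m$.

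We write $\operatorname{sd}$ for standard deviation. Constants $C,c>0$ may change between lines. They depend only on $K$ and $m$, and **never on $d$ or $D$**.

## 3 Problem statement

### 3.1 Assumptions on the two models

Fix $K\ge1$, $0<\varepsilon\le1$ and $\delta\ge0$.

- **A1.** The decoders are $C^1$ embeddings of $\mathbb R^d$ with the same image, and the misfit is at most $\delta$.
- **A2.** For each decoder there is a constant matrix $G$ with $K^{-1}I\preceq G\preceq KI$ such that $e^{-2\varepsilon}G\preceq g^f\preceq e^{2\varepsilon}G$ everywhere.
- **A3.** Each latent marginal has a density, mean zero, variance at least $1/K$, and Poincaré constant at most $K$.

We call the models *nearly isometric* if $G_a=G_b=I$. This is our main case. General $G$ also covers nonlinear perturbations of well-conditioned linear mixtures.

A common image is a standard assumption (Xi & Bloem-Reddy, 2023), and it is automatic for normalizing flows. The marginals may differ between coordinates and between models, and any number of them may be Gaussian.

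### 3.2 Identifiability at a fixed distortion

**Problem 1.** Consider nearly isometric models satisfying A1–A3 and a source with $\eta_i\ge\eta$. Its recovery error is

$$\operatorname{err}_i=\min_{k\le d,\ \sigma=\pm1}\operatorname{sd}(s_i-\sigma y_k).$$

Does this error tend to zero with $\varepsilon$ and $\delta$, uniformly over all dimensions and all such models? If so, at what rate?

We ask for a bound on each source because an average can hide the complete loss of a few of them.

## 4 Main results

**Strategy.** Geometry shows that each source, viewed as a function of the learned coordinates, has a slowly turning approximate gradient. This gradient need not be close to any fixed vector. However, inner products between such gradients are nearly deterministic, by concentration of measure. That is enough to use cumulants as one would in a linear model. This section gives sketches. The tools are in Appendix A and the complete proofs are in Appendix B.

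### 4.1 Identifiability in any dimension

The map $h$ is an isometry between the two pullback metrics (Syrota et al., 2025, Theorem 4.5). Under A2 this has the following consequence.

**Lemma 4.1.** *The map $h_0=G_b^{1/2}\circ h\circ G_a^{-1/2}$ is a bijection of $\mathbb R^d$, and both $h_0$ and $h_0^{-1}$ are $e^{2\varepsilon}$-Lipschitz.*

Fix a source $i$. On the learned latent space, define

$$u(y)=\big(h^{-1}(y)\big)_i,\qquad T_t y=h\big(h^{-1}(y)+te_i\big).$$

Thus $u$ reads off the source, and $T_t$ increases it by $t$ while holding the other sources fixed.

**Lemma 4.2.** *There are a $C^1$ function $U$ and a vector field $q$ on $\mathbb R^d$ such that*

$$|U-u|\le C\varepsilon,\qquad |\nabla U|+|q|\le C,\qquad \operatorname{Lip}(\nabla U)+\operatorname{Lip}(q)\le C\varepsilon,$$

$$|T_ty-y-tq(y)|\le C\varepsilon(1+t^2)\quad\text{for all }y,t .$$

*For nearly isometric models one can take $q=\nabla U$, and then $\big||q|-1\big|\le C\varepsilon$.*

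*Proof sketch.* By polarization, $T_1y-y$ is an approximate gradient of $u$ at distances of order one and above. A dimension-free Whitney extension from a net turns it into a true gradient.

For $A\subseteq\{1,\dots,d\}$, consider the fraction of variance explained by the learned coordinates in $A$ (Sobol', 2001):

$$S_A=\frac{\operatorname{Var}_{\mu_b}\big(\mathbb E_{\mu_b}[u\mid y_A]\big)}{\operatorname{Var}_{\mu_b}(u)} .$$

Assume $\eta_i>0$ and write $\tau=(\varepsilon+\delta)/\eta_i$.

**Lemma 4.3 (all or nothing).** *If $\tau\le c$, then $S_A(1-S_A)\le C\tau$ for every $A$.*

*Proof sketch.* Resampling the coordinates outside $A$ turns $u$ into a new value $v$. In the learned model, $(u,v)$ is exchangeable. In the true model, $v$ is approximately $S_Au$ plus noise independent of $u$. For non-Gaussian $u$, these two descriptions are compatible only if $S_A$ is near $0$ or $1$.

We can now solve Problem 1.

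**Theorem 4.4.** *Assume A1–A3 and let $\eta_i>0$.*

1. *There are an index $k$ and a scalar $a$ with $\operatorname{sd}(s_i-ay_k)\le C\sqrt{(\varepsilon+\delta)/\eta_i}$.*
2. *If the models are nearly isometric, then*

$$\operatorname{err}_i\le C\,\frac{\varepsilon+\delta}{\eta_i}.$$

*Proof sketch.* When coordinates are added to $A$ one at a time, $S_A$ must jump from almost $0$ to almost $1$ at some index $k$. This gives the first claim. For the second, write $u\approx ay_k+w$, where $w$ depends only on the other learned coordinates. A mixed cumulant of $u$, $y_k$ and $w$ nearly vanishes in the learned model. In the true model it is proportional to the squared slope of $w$.

**Corollary 4.5.** *If the models are nearly isometric and $\eta_i\ge\eta$ for all $i$, then there is a permutation $\pi$ with*

$$\min_i|\operatorname{corr}(s_i,y_{\pi(i)})|\ \ge\ 1-C\,\frac{\varepsilon^2+\mathrm{KL}(P_a\|P_b)}{\eta^2}.$$

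### 4.2 Sharpness of the rate and the assumptions

**Proposition 4.6.** *Let $K=2$ and $m=4$. For all $d\ge2$, all $\varepsilon,\delta$ and all sufficiently small $\eta>0$, there are nearly isometric models satisfying A1–A3 with $\eta_1=\eta$ and*

$$\operatorname{err}_1\ge c\min\{1,(\varepsilon+\delta)/\eta\}.$$

*Proof sketch.* For nearly Gaussian sources, a Hamiltonian flow preserves the prior and rotates two sources by an angle $\alpha$, at distortion $O(\eta\alpha)$. A rigid rotation has no distortion and misfit $O(\eta\alpha)$.

**Proposition 4.7.** *Theorem 4.4 fails if the Poincaré condition is replaced by uniformly sub-Gaussian tails. Under that condition there are nearly isometric models with $d\to\infty$, $\varepsilon\to0$, $\delta=0$ and all $|\kappa_4(s_i)|$ bounded below, for which $\max_k|\operatorname{corr}(s_1,y_k)|\to1-1/e$.*

*Proof sketch.* Give most sources a rare, distant mode, and exchange the first two sources whenever one of these modes occurs.

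### 4.3 Identifiability up to affine maps

Earlier approaches fit a nearly isometric encoder and unmix its output linearly. The next result determines how well this can work.

**Theorem 4.8.**

1. *For nearly isometric models with $d\ge2$ and any misfit, every source is within $C\varepsilon\log d$ in $L^2$ of an affine function of $y$.*
2. *Let the sources be Laplace with unit variance. For all sufficiently large $d$ and all $\varepsilon\in(0,1]$, there is a smooth diffeomorphism $f$ of $\mathbb R^d$ that satisfies A2 with $G=I$, such that every affine function of $f(s)$ is at $L^2$ distance at least $c\min(1,\varepsilon\log d)$ from $s_1$. For fixed $\varepsilon$, the largest correlation of such a function with $s_1$ tends to $0$ as $d\to\infty$.*

*Proof sketch.* The approximate gradient turns by $O(\varepsilon)$ per dyadic scale, and the data span $O(\log d)$ scales. Conversely, a slow spiral across these scales moves $s_1$ into the norm of the other coordinates.

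In the second part, the encoders with least distortion are the rigid motions of $\mathbb R^d$. No linear unmixing of their output finds $s_1$. By Theorem 4.4, every nearly isometric model satisfying A1–A3 that fits the data exactly still recovers $s_1$ with error $O(\varepsilon)$.

### 4.4 Main takeaways

- A fixed distortion can be tolerated for any number of sources.
- The worst-case error per source is of order $\min\{1,(\varepsilon+\delta)/\eta\}$.
- In high dimension, independence must be imposed on the nonlinear model itself. A linear step afterwards may come too late.

## 5 Relations to existing work

**Exact identifiability** from a single distribution is known for isometric decoders (Horan et al., 2021) and conformal decoders (Buchholz et al., 2022). Syrota et al. (2025) show that the pullback geometry is identifiable even when the coordinates are not. Lemma 4.1 uses their isometry property.

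**Approximate identifiability** is the closest line of work. Buchholz & Schölkopf (2024) combine the rigidity theorem of Friesecke et al. (2002) with a perturbation analysis of linear ICA. They bound the mean correlation coefficient, with constants that depend on the dimension. Nelson et al. (2026) use the isometric approximation theorem of Alestalo et al. (2001). Their error is of order $\sqrt\varepsilon$ times the latent diameter and a dimensional constant. Theorem 4.4 has no dimensional factor, controls each source, allows misfit and attains the optimal rate. The hypotheses are not nested: both papers work on bounded latent domains, and the first needs only an integral bound on the distortion.

**Almost isometries** have been studied since John (1961), whose slow spiral appears in our counterexamples. Matoušková (2002) and Kalton (2003) studied the loss of uniform rigidity in high dimension, where a logarithm of the dimension also appears. Theorem 4.8 is an analogue for a single source under a product distribution.

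**Cumulant arguments** are classical in linear ICA. The one in Lemma 4.3 is a quantitative form of the fact that time-reversible autoregressions are Gaussian (Weiss, 1975). The conclusion that a function depends essentially on one coordinate resembles the theorem of Friedgut et al. (2002), which we do not use.

## 6 Weaknesses and open questions

**Distortion is controlled everywhere.** A2 is a uniform bound on all of $\mathbb R^d$, whereas regularizers usually control an average. We do not know whether a moment bound on $\|g^f-I\|_{\mathrm{op}}$ suffices.

**General constant metrics have a slower rate.** For $G\ne I$ we obtain a dimension-free square-root bound, and we have no matching lower bound.

**The result is not an algorithm.** It applies to any fitted model that meets the assumptions. It does not bound the time or the number of samples needed to find one.

**Factors are scalar.** Curved factors, such as rotations, can be separated when the metric is exactly a product (Pfau et al., 2020). We leave a dimension-free robust version of that result open.

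## 7 Conclusion

Nearly isometric nonlinear ICA is approximately identifiable at a fixed distortion in every dimension, with an error that is linear in the distortion and the misfit. This holds even where approximate affine identifiability fails. Geometry controls the map between latent spaces only locally, and concentration and independence supply the global conclusion.

## Appendix A. Tools

For a random variable or vector $X$, we write $X=O(b)$ if $\|X\|_r\le C_rb$ for every finite $r$, where $C_r$ depends only on $r,K,m$. By Hölder's inequality, $O(b)\,O(b')=O(bb')$.

**Fact A.1 (concentration; Ledoux, 2001; Milman, 2009).** A product of measures with Poincaré constant $K$ has constant $K$. An $L$-Lipschitz image of a measure with constant $K$ has constant $KL^2$. Under a measure with constant $K$, every Lipschitz $\varphi$ satisfies

$$\|\varphi-\mathbb E\varphi\|_r\le C_r\sqrt K\,\big\||\nabla\varphi|\big\|_r\qquad(2\le r<\infty),$$

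with $C_r$ depending only on $r$.

**Fact A.2 (extension; Wells, 1973; Azagra et al., 2018).** Let $N\subseteq\mathbb R^d$, $\varphi:N\to\mathbb R$, $p:N\to\mathbb R^d$ and $M>0$. Suppose that for all $x,x'\in N$,

$$\varphi(x')\le\varphi(x)+\tfrac12\langle p(x)+p(x'),x'-x\rangle+\tfrac M4|x-x'|^2-\tfrac1{4M}|p(x)-p(x')|^2 .$$

Then there is $U\in C^1(\mathbb R^d)$ with $U=\varphi$ and $\nabla U=p$ on $N$, and $\operatorname{Lip}(\nabla U)\le M$.

The hypothesis holds with $M=5B$ if, for all $x,x'\in N$,

$$|\varphi(x')-\varphi(x)-\langle p(x),x'-x\rangle|\le B|x-x'|^2,\qquad |p(x)-p(x')|\le B|x-x'|. \tag{1}$$

To see this, average the first bound over the two orderings of $x,x'$ and use $1+\frac1{20}\le\frac54$.

**Fact A.3 (cumulants).** For $n\ge2$, the joint cumulant $\kappa(X_1,\dots,X_n)$ is symmetric, multilinear and unchanged by adding constants. Its absolute value is at most $C_n\prod_j\|X_j-\mathbb EX_j\|_n$. It vanishes if its arguments split into two nonempty independent groups.

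We write $X^{[j]}$ for $j$ repeated arguments.

**Lemma A.4 (change of measure).** *Let $P,Q$ be at Hellinger distance at most $\delta\le\frac12$, and let $2\le n\le m$. Suppose $X_j-\mathbb EX_j=O(b_j)$ under each measure. Then*

$$|\mathbb E_PX_j-\mathbb E_QX_j|\le C\delta b_j,\qquad |\kappa_P(X_1,\dots,X_n)-\kappa_Q(X_1,\dots,X_n)|\le C\delta\prod_jb_j .$$

*Proof.* Factor $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. Cauchy–Schwarz gives

$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le\delta\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(Q)}\big). \tag{2}$$

Center $X_j$ under $Q$ and put $\Delta=|\mathbb E_PX_j|$. Then (2) gives $\Delta\le\delta(Cb_j+\Delta)$, which proves the first claim.

Hence $X_j=O(b_j)$ under both measures. By (2), the two expectations of $\prod_{j\in J}X_j$ differ by at most $C\delta\prod_{j\in J}b_j$, for any index set $J$. A cumulant is a fixed linear combination, over partitions of $\{1,\dots,n\}$, of products of such expectations. The second claim follows. ∎

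## Appendix B. Proofs

### B.1 Proof of Lemma 4.1

By A1, $h$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Differentiating $f_b\circ h=f_a$ gives

$$Dh^\top(g^{f_b}\circ h)\,Dh=g^{f_a}.$$

By A2, all singular values of $Dh_0$ therefore lie in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Integrating $Dh_0$ and $D(h_0^{-1})$ along segments proves the claim. ∎

### B.2 Proof of Lemma 4.2

First let $G_a=G_b=I$, and allow any unit vector $e$ in place of $e_i$. Thus $u=\langle e,h^{-1}\rangle$, and $T_t$ shifts by $te$ in the true latent space.

Fix $y$ and put $\Delta_v=h^{-1}(y+v)-h^{-1}(y)$. By Lemma 4.1, the squared lengths of $\Delta_v$, $\Delta_{v'}$ and $\Delta_v-\Delta_{v'}$ equal those of $v$, $v'$ and $v-v'$ up to relative error $C\varepsilon$. Polarization gives

$$|\langle\Delta_v,\Delta_{v'}\rangle-\langle v,v'\rangle|\le C\varepsilon(|v|^2+|v'|^2).$$

Choose $v'=T_ty-y$, so that $\Delta_{v'}=te$ and $|v'|\le C|t|$. Then

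$$\big|t\big(u(y+v)-u(y)\big)-\langle T_ty-y,v\rangle\big|\le C\varepsilon(t^2+|v|^2). \tag{3}$$

Put $p(y)=T_1y-y$. Then $\big||p|-1\big|\le C\varepsilon$, and the case $t=1$ reads

$$|u(y+v)-u(y)-\langle p(y),v\rangle|\le C\varepsilon(1+|v|^2). \tag{4}$$

Compare (3) with $t$ times (4), and take the supremum over unit vectors $v$. This gives

$$|T_ty-y-tp(y)|\le C\varepsilon(1+t^2). \tag{5}$$

Next let $v,v'$ be arbitrary. Apply (4) to the steps $y\to y+v$, $\ y+v\to y+v+v'$ and $y\to y+v+v'$. The values of $u$ cancel, leaving

$$|\langle p(y+v)-p(y),v'\rangle|\le C\varepsilon(1+|v|^2+|v'|^2).$$

The supremum over $|v'|=1+|v|$ yields

$$|p(y+v)-p(y)|\le C\varepsilon(1+|v|). \tag{6}$$

Let $N$ be a maximal $1$-separated subset of $\mathbb R^d$. By (4) and (6), the pair $(u,p)$ satisfies (1) on $N$ with $B=C\varepsilon$. Let $U$ be the extension from Fact A.2.

Every point lies within distance $1$ of $N$. Comparing with such a point and using (4), (6) and $\operatorname{Lip}(\nabla U)\le C\varepsilon$, we obtain

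$$|U-u|\le C\varepsilon,\qquad|\nabla U-p|\le C\varepsilon\quad\text{everywhere.}$$

Together with (5), this proves the lemma with $q=\nabla U$.

For general $G_a,G_b$, let $U_e$ be the function just constructed for the map $h_0$ and the direction $e$. Write $G_a^{-1/2}e_i=\ell e$ and $G_a^{1/2}e_i=\ell'e'$, with $e,e'$ unit vectors. Set

$$U(y)=\ell\,U_e(G_b^{1/2}y),\qquad q(y)=\ell'\,G_b^{-1/2}(\nabla U_{e'})(G_b^{1/2}y).$$

The scalars and matrices here are bounded in terms of $K$, so the required bounds follow from those for $h_0$. ∎

### B.3 Proof of Lemma 4.3

**Conventions for B.3 and B.4.** By decreasing $m$ if necessary, assume $\eta_i=|\kappa_m(s_i)|$. Since $\eta_i\le C$, we have $\varepsilon+\delta\le C\tau$. Hence $\varepsilon$ and $\delta$ are small when $\tau\le c$.

Let $P=h_\#\mu_a$ and $Q=\mu_b$. Their Hellinger distance is at most $\delta$, because $f_b$ is injective. Both have Poincaré constant at most $C$, by Fact A.1 and Lemma 4.1. The function $u$ is $C$-Lipschitz, so Lemma A.4 gives

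$$\operatorname{Var}_Qu=\operatorname{Var}_Pu+O(\delta)\ge\frac1{2K}. \tag{7}$$

Under $P$ we have $u=s_i=O(1)$. The point $y^\circ=T_{-u}y$ is the image under $h$ of $s$ with its $i$th coordinate set to zero. Therefore **$y^\circ$ is independent of $u$ under $P$**. Lemma 4.2 gives

$$y-y^\circ=u\,q(y)+O(\varepsilon)\quad\text{under }P. \tag{8}$$

**Resampling.** Let $y'\sim Q$ be independent of $y$. Put $z=(y_A,y'_{A^c})$ and $v=u(z)$, and continue to write $u$ for $u(y)$. Both $u$ and $v$ are $C$-Lipschitz functions of $(y,y')$. The measures $P\otimes Q$ and $Q\otimes Q$ have Poincaré constant at most $C$, and their Hellinger distance is at most $\delta$.

**Under $Q\otimes Q$.** Given $y_A$, the variables $u$ and $v$ are independent and identically distributed. Hence

$$\operatorname{Cov}(u,v)=S_A\operatorname{Var}_Qu,\qquad \kappa(u^{[m-1]},v)=\kappa(u,v^{[m-1]}). \tag{9}$$

**Under $P\otimes Q$.** The variable $v^\circ=U(y^\circ_A,y'_{A^c})$ is independent of $u$. Taylor's formula for $U$ at $z$, together with (8) and $|U-u|\le C\varepsilon$, gives

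$$v=v^\circ+\gamma u+O(\varepsilon),\qquad \gamma=\sum_{j\in A}\partial_jU(z)\,q_j(y).$$

The function $\gamma$ is an inner product of two bounded, $C\varepsilon$-Lipschitz vector fields. It is therefore bounded and $C\varepsilon$-Lipschitz in $(y,y')$. By Fact A.1, $\gamma=\bar\gamma+O(\varepsilon)$, where $\bar\gamma$ is its mean. Thus

$$v=v^\circ+\bar\gamma u+O(\varepsilon).$$

Fact A.3 now gives

$$\kappa(u^{[n-j]},v^{[j]})=\bar\gamma^{\,j}\kappa_n(s_i)+O(\varepsilon)\qquad(1\le j<n\le m). \tag{10}$$

Indeed, every term of the expansion that contains $v^\circ$ also contains $u$, so it vanishes.

**Comparison.** We compare (9) and (10) using Lemma A.4. For $n=2$, together with (7), we get $\bar\gamma=S_A+O(\varepsilon+\delta)$. For $n=m$, we get

$$|\bar\gamma-\bar\gamma^{\,m-1}|\,\eta_i\le C(\varepsilon+\delta).$$

Since $0\le S_A\le1$ and $m\ge3$,

$$S_A(1-S_A)\le S_A-S_A^{m-1}\le|\bar\gamma-\bar\gamma^{\,m-1}|+C(\varepsilon+\delta)\le C\tau .\qquad∎$$

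### B.4 Proof of Theorem 4.4

Under $P$, the standard deviations of $s_i$ and of every $y_k$ are at most $C$. Both claims are therefore trivial if $\tau>c$, and we assume $\tau\le c$.

**Step 1: finding the coordinate.** Let $A_k=\{1,\dots,k\}$. We have $S_{A_0}=0$ and $S_{A_d}=1$. By Lemma 4.3, every $S_{A_k}$ is within $C\tau<\frac12$ of $0$ or $1$. Hence there is an index $k$ with

$$S_{A_k}-S_{A_{k-1}}\ge1-C\tau. \tag{11}$$

Let $\Pi$ be the orthogonal projection that sets coordinate $k$ to zero, and put

$$w(y)=U(\Pi y),\qquad a=\mathbb E_Q\,\partial_kU .$$

By Fact A.1 and Lemma A.4, we have $\partial_kU=a+O(\varepsilon)$ and $y_k=O(1)$ under both $P$ and $Q$. Taylor's formula in coordinate $k$ gives

$$u=ay_k+w+O(\varepsilon)\quad\text{under both }P\text{ and }Q. \tag{12}$$

Under $Q$ the coordinates are independent, and $w$ does not depend on $y_k$. So (12) implies

$$\mathbb E_Q[u\mid y_{A_k}]-\mathbb E_Q[u\mid y_{A_{k-1}}]=ay_k+O(\varepsilon).$$

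The left side has variance $(S_{A_k}-S_{A_{k-1}})\operatorname{Var}_Qu$. By (11),

$$a^2\operatorname{Var}_Qy_k\ge\operatorname{Var}_Qu-C\tau. \tag{13}$$

In particular $|a|\ge1/C$, by (7) and $\operatorname{Var}_Qy_k\le K$.

Equation (12) also gives

$$\operatorname{Var}_Qu=a^2\operatorname{Var}_Qy_k+\operatorname{Var}_Qw+O(\varepsilon).$$

With (13), this shows $\operatorname{Var}_Qw\le C\tau$. Since $w$ is $C$-Lipschitz, Lemma A.4 gives $\operatorname{Var}_Pw\le C\tau$. By (12), $\operatorname{sd}_P(u-ay_k)\le C\sqrt\tau$, which is the first claim.

**Step 2: the slope of the remainder.** From now on the models are nearly isometric, so $q=\nabla U$. Put

$$\vartheta=\mathbb E_Q|\Pi q|,\qquad b=\vartheta+\varepsilon\le C.$$

The function $|\Pi q|$ is $C\varepsilon$-Lipschitz. By Fact A.1 and Lemma A.4, $|\Pi q|=\vartheta+O(\varepsilon)$ under both measures. Moreover,

$$\nabla w(y)=\Pi q(\Pi y)=\Pi q(y)+O(\varepsilon).$$

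So $\nabla w=O(b)$, and Fact A.1 gives

$$w-\mathbb Ew=O(b)\quad\text{under both }P\text{ and }Q. \tag{14}$$

Under $P$, the $k$th component of (8) reads

$$y_k=y_k^\circ+au+O(\varepsilon). \tag{15}$$

The other components read $\Pi(y-y^\circ)=u\,\Pi q(y)+O(\varepsilon)$, which is $O(b)$. Taylor's formula for $U$ between $\Pi y$ and $\Pi y^\circ$ therefore yields

$$
\begin{aligned}
w(y)-w(y^\circ)&=\big\langle\Pi q(y)+O(\varepsilon),\ u\,\Pi q(y)+O(\varepsilon)\big\rangle+O(\varepsilon b^2)\\
&=\vartheta^2u+O(\varepsilon b).
\end{aligned}\tag{16}
$$

**Step 3: one cumulant in two models.** Consider $\kappa(u^{[m-2]},y_k,w)$.

Under $P$, substitute (15) and (16). By (14), the error terms contribute $O(\varepsilon b)$. Since $m-2\ge1$, every term that contains $y^\circ_k$ or $w(y^\circ)$ also contains $u$, and vanishes by independence. Thus

$$\kappa_P(u^{[m-2]},y_k,w)=a\vartheta^2\kappa_m(s_i)+O(\varepsilon b).$$

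Under $Q$, substitute (12) for each copy of $u$. By (14), the error terms again contribute $O(\varepsilon b)$. Every remaining term has only $y_k$ and $w$ as arguments, and contains both. These variables are independent, so

$$\kappa_Q(u^{[m-2]},y_k,w)=O(\varepsilon b).$$

By Lemma A.4 and (14), the two cumulants differ by at most $C\delta b$. Using $|a|\ge1/C$, we obtain

$$\vartheta^2\le C\tau(\vartheta+\varepsilon).$$

Either $\vartheta\le\varepsilon$, or this inequality gives $\vartheta\le2C\tau$. In both cases $b\le C\tau$.

Finally, taking expectations in $q_k^2+|\Pi q|^2=1+O(\varepsilon)$ gives $a^2+\vartheta^2=1+O(\varepsilon)$. Hence $\big||a|-1\big|\le C\tau$. With $\sigma=\operatorname{sign}a$, equations (12) and (14) give

$$\operatorname{sd}_P(u-\sigma y_k)\le C\big(|a-\sigma|+b+\varepsilon\big)\le C\tau .\qquad∎$$

### B.5 Proof of Corollary 4.5

Take $\delta$ equal to the misfit, so that $\delta^2\le\mathrm{KL}(P_a\|P_b)$, and put $\tau=(\varepsilon+\delta)/\eta$. The claim is trivial unless $\tau\le c$.

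Let $\pi(i)$ be the index from Theorem 4.4. Suppose $\pi(i)=\pi(j)$ with $i\ne j$. Then $\operatorname{sd}(s_i\pm s_j)\le C\tau$ for one choice of sign, which contradicts $\operatorname{Var}(s_i\pm s_j)\ge2/K$. So $\pi$ is a permutation.

Writing $\rho=\operatorname{corr}(s_i,y_{\pi(i)})$, we have

$$1-|\rho|\le1-\rho^2=\min_a\frac{\operatorname{Var}(s_i-ay_{\pi(i)})}{\operatorname{Var}s_i}\le C\tau^2 .\qquad∎$$

### B.6 Proof of Proposition 4.6

Give all coordinates in both models the density proportional to $e^{-V}$, where

$$V(x)=x^2/2+\lambda\cos x,\qquad0<\lambda\le\tfrac1{10}.$$

Since $0.9\le V''\le1.1$, the Brascamp–Lieb inequality gives Poincaré constant at most $2$. The Cramér–Rao inequality gives variance at least $0.9$.

The third cumulant vanishes by symmetry. The fourth is smooth in $\lambda$ and vanishes at $\lambda=0$. Its derivative there is

$$-\mathbb E[(Z^4-6Z^2+3)\cos Z]=-e^{-1/2},$$

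where $Z$ is standard normal. So every sufficiently small $\eta$ equals $\eta_1$ for some $\lambda\le2\eta$.

Let $R_\alpha$ and $\Phi_\alpha$ be the flows of the vector fields

$$(z_2,-z_1,0,\dots,0)\quad\text{and}\quad(V'(z_2),-V'(z_1),0,\dots,0).$$

These fields differ by at most $\sqrt2\lambda$, and $R_\alpha$ is a rotation. Variation of constants gives $|\Phi_\alpha-R_\alpha|\le\sqrt2\lambda\alpha$. Take $f_a=\mathrm{id}$ and consider two choices of $f_b$.

- **Choice $f_b=\Phi_{-\alpha}$.** The second field is divergence-free and conserves $V(z_1)+V(z_2)$, so the misfit is zero. The symmetric part of its Jacobian has norm $|V''(z_2)-V''(z_1)|/2\le\lambda$. So A2 holds whenever $\lambda\alpha\le\varepsilon$.
- **Choice $f_b=R_{-\alpha}$.** This decoder is isometric. The $\alpha$-derivative of the square root of the rotated density has $L^2$ norm $\frac\lambda2\|s_2\sin s_1-s_1\sin s_2\|_2\le2\lambda$. So the misfit is at most $2\lambda\alpha$.

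One of these choices is admissible for

$$\alpha=\min\{\pi/4,\ \max(\varepsilon,\delta)/(2\lambda)\}.$$

Every signed row of $R_\alpha$ is at distance at least $\sin\alpha\ge0.9\alpha$ from $e_1$. In both cases, therefore,

$$\operatorname{err}_1\ge\sqrt{0.9}\,\sin\alpha-\sqrt2\lambda\alpha\ge\alpha/2\ge c\min\{1,(\varepsilon+\delta)/\eta\}.\qquad∎$$

### B.7 Proof of Proposition 4.7

Let $d$ be large and put $L=\sqrt{\log d}$. Let $s_1,s_2$ be uniform on $[-1,1]$. Each other source is uniform on $[-1,1]$ with probability $1-1/d$, and uniform on $\{L+1\le|x|\le L+2\}$ otherwise. These laws are symmetric and uniformly sub-Gaussian. Their variances and fourth cumulants converge to those of the uniform law.

Write $\zeta=s_1+\mathrm is_2$ and $z=(s_3,\dots,s_d)$. Choose smooth functions $\chi,\psi$ with values in $[0,1]$ such that:

- $\chi(z)=0$ for $\|z\|_\infty\le1$, $\ \chi(z)=1$ for $\|z\|_\infty\ge L+1$, and $|\nabla\chi|\le2/L$;
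- $\psi(r)=1$ for $r\le2$, $\ \psi(r)=0$ for $r\ge\sqrt L$, and $|r\psi'(r)|\le C/\log L$.

The first is obtained by mollifying a Lipschitz function of $\|z\|_\infty$. Define

$$h(\zeta,z)=(e^{\mathrm i\beta}\zeta,\ z),\qquad\beta=\tfrac\pi2\,\chi(z)\,\psi(|\zeta|).$$

This is a diffeomorphism. Its Jacobian differs from an orthogonal matrix by at most

$$|\zeta||\nabla\beta|\le C/\log L+C/\sqrt L\to0 .$$

On the support of the prior, $h$ rotates $\zeta$ by a quarter turn on the event $E=\{\|z\|_\infty>1\}$, and is the identity otherwise. So $h$ preserves the prior. Take $f_a=\mathrm{id}$ and $f_b=h^{-1}$, with the same prior in both models.

The correlations of $s_1$ with $y_1$ and $y_2$ are $1-\Pr(E)$ and $\Pr(E)$, and all others vanish. Finally, $\Pr(E)\to1-1/e$. ∎

### B.8 Proof of Theorem 4.8

**Upper bound.** Put $p_\lambda(y)=(T_\lambda y-y)/\lambda$. The rescaled map $h(\lambda\,\cdot)/\lambda$ has the same bi-Lipschitz constants as $h$. Applying (5) and (6) to it gives

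$$|p_{2\lambda}(y)-p_\lambda(y)|\le C\varepsilon,\qquad|p_\lambda(y)-p_\lambda(y')|\le C\varepsilon\big(1+|y-y'|/\lambda\big).$$

Sum the first bound over dyadic scales from $1$ to a power of two in $[\sqrt d,2\sqrt d]$, and apply the second at that scale. Since $|\nabla U-p_1|\le C\varepsilon$,

$$|\nabla U(y)-\nabla U(y')|\le C\varepsilon\big(\log d+|y-y'|/\sqrt d\big).$$

For independent $y,y'\sim P=h_\#\mu_a$, we have $\mathbb E|y-y'|^2\le Cd$. With $\bar p=\mathbb E_P\nabla U$, the Poincaré inequality gives

$$\operatorname{Var}_P\big(U-\langle\bar p,y\rangle\big)\le C\,\mathbb E_P|\nabla U-\bar p|^2\le C\varepsilon^2\log^2d .$$

The claim follows from $|U-u|\le C\varepsilon$.

**Lower bound: construction.** Put $n=d-1$ and write $s=(s_1,r\xi)$, with $r\ge0$ and $\xi$ a unit vector in $\mathbb R^n$. Set

$$t=r-\sqrt n,\qquad\zeta=s_1+\mathrm it,\qquad\alpha_0=\min\{\pi/2,\ (\varepsilon\log n)/5\}.$$

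Choose a smooth $\alpha:[0,\infty)\to[0,\alpha_0]$ that equals $\alpha_0$ on $[0,n^{1/8}]$, vanishes on $[n^{1/4},\infty)$, and satisfies $|\rho\alpha'(\rho)|\le10\alpha_0/\log n$. Define $f$ by keeping $\xi$ and replacing $\zeta$ by $e^{\mathrm i\alpha(|\zeta|)}\zeta$. For $n\ge16$, this map is the identity where $r<\sqrt n/2$. It is therefore a smooth diffeomorphism of $\mathbb R^d$.

In the $\zeta$-plane, its differential is, up to rotations, a shear of size $|\rho\alpha'(\rho)|$ with $\rho=|\zeta|$. The logarithms of these two singular values are at most $5\alpha_0/\log n\le\varepsilon$ in absolute value.

The orthogonal directions are scaled by the ratio of the new radius to the old one. Wherever the radii differ, both are at least $\sqrt n/2$, and they differ by at most $\alpha_0n^{1/4}$. So the logarithm of the ratio is at most $2\alpha_0n^{-1/4}\le5\alpha_0/\log n$ in absolute value. Hence A2 holds with $G=I$.

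**Lower bound: affine prediction.** Let $x=f(s)$. The symmetry $\xi\mapsto-\xi$ fixes $s_1$ and $x_1$, and negates $x_2,\dots,x_d$. So the best affine predictor of $s_1$ uses only $x_1$.

The unit-variance Laplace law has Poincaré constant $2$ and fourth moment $6$. Since $r$ is $1$-Lipschitz and $\mathbb Er^2=n$, Fact A.1 gives $t=O(1)$. By the central limit theorem, $t$ converges in distribution to a Gaussian with variance $5/4$. Its moments are bounded, so $\operatorname{sd}(t)\ge1$ for large $n$.

Put $\tilde x=s_1\cos\alpha_0-t\sin\alpha_0$. Since $x_1=\tilde x$ when $|\zeta|\le n^{1/8}$,

$$\|x_1-\tilde x\|_2\le\alpha_0\big\|\zeta\,\mathbf 1_{|\zeta|>n^{1/8}}\big\|_2\le C\alpha_0n^{-1/8}.$$

Regard the centered variables as vectors in $L^2$. As $t$ is independent of $s_1$, we have $\operatorname{sd}(\tilde x)\ge1$, and the angle between $\tilde x$ and $s_1$ lies in $[\alpha_0,\pi/2]$. The angle between the lines spanned by $x_1$ and $s_1$ is therefore at least $(1-Cn^{-1/8})\alpha_0$.

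The sine of this angle is the least affine prediction error, so that error is at least $c\min(1,\varepsilon\log d)$ for large $d$. Its cosine is the largest correlation. For fixed $\varepsilon$ we eventually have $\alpha_0=\pi/2$, so this correlation tends to zero. ∎
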